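\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Conditional Rank-Dependent Risk Minimization:\\ Exact Polynomial-Size Reformulations and When They Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust conditional risk minimization under a rank-dependent criterion is a convex problem, but its known exact reformulation has $2^N-2$ nonlinear terms for $N$ samples. The same exponential size appears in other models that combine a distortion with uncertain probabilities. We determine when it can be avoided. For the full and partial optimal transport models of side information, we give an exact convex program of size $O(N^2)$ for every continuous convex distortion. For general unions of transport balls and piecewise analytic distortions, we prove a dichotomy. If the distortion is algebraic, there is an exact semidefinite reformulation of polynomial size. If it is not, exponentially many exponential, power or similar three-dimensional cones are required, even when arbitrarily large semidefinite constraints are free. We also prove a sharp trade-off: any exact description of the risk envelope of a distortion with a curved piece, by semidefinite blocks of orders $k_1,\dots,k_m$, has $\sum_j2^{k_j}\ge2^N$. The quadratic distortion attains equality with one block of order $N$.
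\end{abstract}

\section{Introduction}

Suppose that a decision $\alpha\in\mathcal A$ incurs the loss $\ell(Y^\top\alpha)$ and that side information places the covariates $X$ in a region $\mathcal N$. A rank-dependent decision maker evaluates this loss by a distortion risk functional $\rho^h$ under the conditional law of $Y$. When that law must be inferred from joint samples $(\widehat x_i,\widehat y_i)$, $i=1,\dots,N$, \citet{XL} propose the model
\begin{equation}\label{crm}
\min_{\alpha\in\mathcal A}\ \sup_{(p,\delta)\in\V}\ \sup_{\mathbb Q\in\mathbb B_\delta(\sum_ip_i\mathrm I_{\widehat y_i})}\rho^h_{\mathbb Q}\big[\ell(Y^\top\alpha)\big].
\end{equation}
Here $\mathrm I_y$ is a point mass, $\mathbb B_\delta$ is an optimal transport ball, and $\V$ is a convex set of admissible weights and radii. They show that this union of balls covers the full transport model of \citet{N} and the partial transport model of \citet{EM}. They also reformulate \eqref{crm} as a finite convex program for convex $h$.

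That program has a nonlinear term for every nonempty proper subset of the sample. It therefore cannot be written down at realistic sample sizes, and a cutting-plane scheme is used in its place. The difficulty is that the ranking of the losses depends on the decision, while the probabilities being distorted are chosen by the adversary. This leaves a basic question open: \emph{does robust rank-dependent optimization have exact conic reformulations of polynomial size, as robust expectation and robust CVaR do?}

We answer the question with three theorems.

First, the answer is yes for both transport models of side information and every continuous convex distortion (Theorem~\ref{A}). The distances of the samples to the boundary of $\mathcal N$ give a second ordering of the data, and this ordering does not depend on the decision. It lets us replace the $2^N$ subsets by $O(N^2)$ nodes of a network.

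Second, the answer is yes for general admissible sets when $h$ is piecewise analytic and algebraic (Theorem~\ref{B}). The reformulation is semidefinite. For $h(x)=x^2$ it adds a single $N\times N$ matrix to the program for robust expectation.

Third, neither the semidefinite blocks nor the algebraicity can be dropped (Theorem~\ref{C}). With cones of bounded dimension, exponential size is necessary as soon as $h$ has a curved analytic piece. If that piece is transcendental, semidefinite blocks of any size do not help. In particular, the two distortions in the experiments of \citet{XL}, $x^2$ and $(e^x-1)/(e-1)$, lie on opposite sides of the dichotomy. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Size of exact reformulations for piecewise analytic, not piecewise affine, $h$. Small cones are those of bounded dimension. The reformulation of \citet{XL} has exponential size in each case.}\label{tab}
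\begin{tabular}{llll}
\toprule
Admissible set & Distortion & Small cones & Semidefinite and 3-dim.\ cones\\
\midrule
Full or partial transport & any & $O(N^2)$ & $O(N^2)$\\
General polytope & algebraic & $2^{\Theta(N)}$ & polynomial\\
General polytope & not algebraic & $2^{\Theta(N)}$ & $2^{\Theta(N)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

For known uniform probabilities, \citet{BB} represent distortion risk constraints by small linear programs. For uncertain probabilities, the tractability of general distortion risk was left unresolved in the survey of \citet{PHM}. The closest work is that of \citet{JLH}. They obtain an exact reformulation over $\phi$-divergence balls with $2^N-2$ conjugate terms, together with cutting-plane and piecewise linear approximation methods. The reformulation of \citet{XL} has the same subset structure, and uses the regularization formulas of \citet{WLM} for the individual balls. \citet{LW} extend the union representation to several data sources for expected losses. We know of no earlier exact polynomial-size reformulation for curved distortions in these models, and of no earlier lower bound.

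A second strand concerns the size of conic formulations. We use the factorization theorem of \citet{Y} and \citet{GPT}. Limits of small cones are proved by \citet{FP}, \citet{F}, \citet{Av} and \citet{Sa} from zero patterns of slack matrices. Our lower bound shares with the last two papers the idea of counting along chains of subspaces. It differs in measuring how curvature is divided among the cones across many scales. Our upper bound adapts the local decomposition of a tangent line that \citet{Sch} introduced to represent convex semialgebraic sets in the plane. The additional step is to make the squared functions monotone, which lets one planar identity certify all $2^N$ subset inequalities.

\section{Quadratic-Size Reformulation of the Optimal Transport Models}\label{s2}

\subsection{Preliminaries and the Existing Reformulation}

Write $[N]=\{1,\dots,N\}$, let $\Delta_N$ be the probability simplex, and put $z(J)=\sum_{i\in J}z_i$. The support function of a set $Q$ is denoted by $\sigma_Q$. Throughout, $h:[0,1]\to[0,1]$ is continuous, convex and nondecreasing, with $h(0)=0$ and $h(1)=1$. For losses $r\in\R^N$, ordered as $r_{(1)}\le\dots\le r_{(N)}$, and $p\in\Delta_N$, the distortion risk is
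\[
\rho_p(r)=\sum_{k=1}^N\Big[h\Big(\sum_{i\le k}p_{(i)}\Big)-h\Big(\sum_{i<k}p_{(i)}\Big)\Big]r_{(k)} .
\]
It equals $\max\{r^\top q:(p,q)\in\K_h^N\}$, where the \emph{risk envelope} is the convex set
\begin{equation}\label{env}
\K_h^N=\big\{(p,q)\in\Delta_N\times\Delta_N:\ q(J)\ge h(p(J))\text{ for all }J\subseteq[N]\big\}.
\end{equation}
For a nonempty compact convex set $\V\subseteq\Delta_N\times\R_+$, define
\[
R_\V(r,\lambda)=\max_{(p,\delta)\in\V}\ \rho_p(r)+\lambda\delta .
\]

Let the transport cost be a norm, let $\ell$ be convex and Lipschitz, and let $h'$ be bounded. By \citet[Section 3.3]{XL}, problem \eqref{crm} is then
\begin{equation}\label{reg}
\min_{\alpha\in\mathcal A}R_\V\Big(\big(\ell(\widehat y_i^\top\alpha)\big)_{i\le N},\ \operatorname{Lip}(\ell)\|h'\|_\infty\|\alpha\|_*\Big).
\end{equation}
In the higher-order cases treated there, $\lambda\ge0$ becomes a decision variable and a convex penalty in $(\alpha,\lambda)$ is added. Since $R_\V$ is convex and nondecreasing, the task in every case is to represent $R_\V$. The existing reformulation dualizes \eqref{env}. It has one term
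\[
H(\phi,\mu)=\max_{0\le x\le1}\{\phi x-\mu h(x)\},\qquad\mu\ge0,
\]
for each nonempty proper subset $J$. The epigraph of $H$ is a three-dimensional cone.

\subsection{A Network Reformulation}

In both transport models, $\V$ is the projection onto $(p,\delta)$ of a polytope
\begin{equation}\label{P}
\mathcal P=\big\{(p,\delta,c):\ p\in\Delta_N,\ c_-\le c\le c_+,\ p_i\le c\ (i\in[N]),\ 0\le\delta=a_0+a_1c-e^\top p\big\}.
\end{equation}
To identify the coefficients, let $d_i$ be the cost of moving $\widehat x_i$ to $\partial\mathcal N$, let $\delta_0$ be the transport budget, and let $[\omega_1,\omega_2]$ be the admissible range for the mass of $\mathcal N$. By \citet[Section 2.2]{XL}, the two models are as follows.
\begin{itemize}
\item \emph{Full transport:} $c_-=1/(N\omega_2)$, $c_+=1/(N\omega_1)$, $a_0=0$ and $a_1=N\delta_0-\sum_{\widehat x_i\in\mathcal N}d_i$. Here $e_i=d_i$ outside $\mathcal N$ and $e_i=-d_i$ inside.
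\item \emph{Partial transport:} $c_\pm=1/(N\omega_1)$, $a_0=\delta_0$ and $a_1=0$. Here $e_i=d_i$ outside $\mathcal N$ and $e_i=0$ inside.
\end{itemize}

\begin{theorem}\label{A}
Let $\V$ be the projection of a nonempty polytope \eqref{P}, with the samples numbered so that $e_1\le\dots\le e_N$. For every $h$, every $r\in\R^N$ and every $\lambda\ge0$,
\begin{align*}
R_\V(r,\lambda)=\inf\ \ &\theta+\sum_{k,j}H(\phi_{kj},\mu_{kj})+\sigma_{\mathcal P}\Big(v,\ \lambda,\ \sum_{k,j}j\phi_{kj}\Big)\\
\text{s.t.}\ \ &r_i+\sum_ju_{ij}\le\theta,\qquad v_i=-\sum_{k\ge i}\sum_j\phi_{kj},\qquad i\in[N],\\
&\mu_{kj}=u_{kj}+w_{kj}-u_{k+1,j}-w_{k+1,j+1},\\
&u,w,\mu,\phi\ge0 .
\end{align*}
The indices range over $1\le k\le N$ and $0\le j\le k$, with $u_{kk}=w_{k0}=0$ and $u_{N+1,\cdot}=w_{N+1,\cdot}=0$.
\end{theorem}

The term $\sigma_{\mathcal P}$ is the value of a linear program with $O(N)$ variables and constraints. Substitution into \eqref{reg} thus gives one convex program in which $N(N+3)/2$ terms $H$ replace the earlier $2^N-2$.

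\begin{example}
The term $H$ is second-order cone representable for $h(x)=x^2$, and exponential cone representable for $h(x)=(e^x-1)/(e-1)$. At the sample size $N=400$ considered by \citet{XL}, either model is an exact conic program with $80{,}600$ such terms.
\end{example}

\section{Semidefinite Reformulation for General Admissible Sets}\label{s3}

Theorem~\ref{A} uses the common cap and the single budget in \eqref{P}. A general $\V$ may instead encode kernel weights, moment conditions or divergence constraints. To treat all such sets at once, we describe the envelope $\K_h^N$ itself.

\begin{definition}
A \emph{formulation} of a convex set $Q$ expresses it as an affine image of
\[
\mathcal L\cap(\R_+^{m_0}\times C_1\times\dots\times C_m),
\]
where $\mathcal L$ is an affine subspace and the $C_j$ are closed convex cones definable in the structure $\R_{\mathrm{an,exp}}$. Its \emph{size} is the dimension of the product. It is \emph{semidefinite} if each $C_j$ is a positive semidefinite (PSD) cone.
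\end{definition}

Definability is a mild regularity condition. It holds for all semialgebraic cones, for exponential and relative entropy cones, and for power cones with any real exponent. Coefficients may be arbitrary real numbers.

\begin{definition}
The function $h$ is \emph{piecewise analytic} if $[0,1]$ is a finite union of closed intervals on each of which $h$ agrees with a function analytic on a neighborhood of that interval. An analytic function $f$ on an interval is \emph{algebraic} if $P(x,f(x))\equiv0$ for some nonzero polynomial $P$.
\end{definition}

\begin{theorem}\label{B}
Let $h$ be piecewise analytic with algebraic pieces. There is a constant $\gamma=\gamma(h)\ge2$ with the following properties.
\begin{itemize}
\item[(i)] $\K_h^N$ has a semidefinite formulation of size $O(N^\gamma)$.
\item[(ii)] If $\V$ has a semidefinite formulation of size $M$, then the epigraph of $R_\V$ has one of size $O(N^\gamma+M)$.
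\end{itemize}
If $h''>0$ on every non-affine piece, including its endpoints, one can take $\gamma=2$. The implied constants depend only on $h$.
\end{theorem}

This covers all piecewise polynomial and piecewise rational convex distortions, including the powers $x^k$ for integers $k\ge1$. The conclusions also hold for the proportional hazard distortions $1-(1-x)^{1/k}$, whose envelope is that of $x^k$ with $p$ and $q$ exchanged. Part (i) can be combined with any other conic description of $\V$, such as a relative entropy ball.

\begin{example}\label{gini}
For the quadratic (Gini) distortion $h(x)=x^2$,
\begin{equation}\label{ginilift}
\K_h^N=\Big\{\big(\tfrac12(X+X^\top)\one,\ X\one\big):\ X\in\R_+^{N\times N},\ \one^\top X\one=1,\ X+X^\top\succeq0\Big\}.
\end{equation}
Consequently, for every $\V$,
\begin{equation}\label{ginidual}
R_\V(r,\lambda)=\inf_{v,\ Z\succeq0}\Big\{\sigma_\V(v,\lambda):\ r_i+Z_{ij}\le\tfrac12(v_i+v_j)\ \text{ for all }i,j\in[N]\Big\}.
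\end{equation}
The corresponding program for the expectation has the same objective and the constraints $r_i\le v_i$.
\end{example}

\section{Lower Bounds and the Dichotomy}\label{s4}

Define the \emph{order} $k_j$ of a cone $C_j$ to be $k$ if $C_j$ is the cone of $k\times k$ PSD matrices, and $\dim C_j-1$ otherwise. A three-dimensional cone thus has order $2$. Linear inequalities are not counted in the following bounds.

\begin{theorem}\label{C}
Suppose that $h$ is analytic and not affine on some open interval. For each odd $N\ge3$ there is a polytope $\V_N\subseteq\Delta_N\times\{0\}$, cut out by $(N-1)/2$ linear equations, such that the following hold. The statements on $\K_h^N$ hold for all $N\ge2$.
\begin{itemize}
\item[(i)] Every formulation of $\K_h^N$ satisfies
\[
\sum_{j=1}^m2^{k_j}\ge2^N .
\]
Every formulation of the epigraph of $R_{\V_N}(\cdot,0)$ satisfies $\sum_j2^{k_j}\ge2^{(N+1)/2}$.
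\item[(ii)] Suppose also that $h$ is not algebraic on that interval. Consider formulations in which each cone is semialgebraic or three-dimensional. The number of cones that are not semialgebraic is at least $2^{N-2}$ for $\K_h^N$, and at least $2^{(N-3)/2}$ for the epigraph of $R_{\V_N}(\cdot,0)$.
\end{itemize}
\end{theorem}

If $\ell(z)=z$ and $\widehat y_1,\dots,\widehat y_N$ are the unit vectors of $\R^N$, then $R_{\V_N}(\alpha,0)$ is the objective of \eqref{crm}. The bounds therefore apply to every exact formulation of that objective, whether or not it is built from the envelope. Theorems~\ref{B} and~\ref{C}(ii) give the classification.

\begin{corollary}\label{D}
For piecewise analytic $h$, the following are equivalent.
\begin{itemize}
\item[(a)] Every piece of $h$ is algebraic.
\item[(b)] For all polytopes $\V$ given by $M$ linear constraints, the epigraph of $R_\V$ has a semidefinite formulation of size polynomial in $N+M$.
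\item[(c)] The same holds when all semialgebraic and three-dimensional cones are allowed.
\end{itemize}
\end{corollary}

\begin{remark}[Sharpness]
Formulation \eqref{ginilift} attains equality in Theorem~\ref{C}(i). A second-order cone of dimension $D\ge3$ splits into $D-2$ three-dimensional ones. Hence the Gini envelope has semidefinite size $O(N^2)$, while its second-order cone size is finite and at least $2^{N-2}$. For the exponential distortion, description \eqref{env} uses $2^N-2$ exponential cones. By part (ii), this number is optimal within a factor of four, whatever semidefinite constraints are added.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{C} concerns exact formulations. It does not bound the running time of cutting-plane methods or the size of approximations. Particular admissible sets can be easier than $\V_N$, as Theorem~\ref{A} shows. Theorem~\ref{B} does not cover all algebraic distortions with branch points, such as $x^{3/2}$. Theorems~\ref{A} and~\ref{C}(i) apply to them, but we leave their semidefinite size for general $\V$ open.
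\end{remark}

\section*{Supplement: Technical Appendices}

\subsection*{EC.1. Known Results Used in the Proofs}

For a continuous convex function $f$ on $[a,b]$, let $\K_f^N$ be the set of $(p,q)\in\R_+^N\times\R^N$ with
\[
p([N])=b-a,\qquad q([N])=f(b)-f(a),\qquad f(a)+q(J)\ge f(a+p(J))\quad(J\subseteq[N]).
\]
This agrees with \eqref{env} when $f=h$. Partition $[a,b]$ into $N$ possibly degenerate intervals $[a_i,b_i]$, labeled in any order. The pair given by $p_i=b_i-a_i$ and $q_i=f(b_i)-f(a_i)$ is called an \emph{ordered point}. We write $l\prec i$ if interval $l$ precedes interval $i$.

\begin{fact}[\citealp{Ed,Sh}]\label{f1}
For each $p$, the set $\{q:(p,q)\in\K_f^N\}$ is the convex hull of the vectors $q$ for which $(p,q)$ is an ordered point. In particular, a convex subset of $\K_f^N$ that contains all ordered points equals $\K_f^N$.
\end{fact}

\begin{fact}[Conic duality; see \citealp{GPT}]\label{f2}
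Let $Q=\Phi(\mathcal L\cap C)$ be a formulation of a nonempty set. Replace $C$ by its smallest face containing $\mathcal L\cap C$, and work in the span of that face. This replaces each factor by a face, preserves PSD and semialgebraic cones, and increases no order. An affine function $g$ is then nonnegative on $Q$ if and only if there are $\beta\ge0$ and $b\in C^*$ with $g(\Phi(a))=\beta+\ip ab$ for all $a\in\mathcal L$.
\end{fact}

\begin{fact}[\citealp{DM}]\label{f3}
The structure $\R_{\mathrm{an,exp}}$ contains the restrictions of analytic functions to compact boxes and is o-minimal. Thus definable subsets of $\R$ are finite unions of points and intervals, and definable families of nonempty sets have definable selections. A bounded definable function of one variable has one-sided limits, which depend definably on parameters. A definable function of one variable is $C^3$ outside a finite set.
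\end{fact}

\begin{fact}[Bernstein; see \citealp{PR}]\label{f4}
A polynomial that is positive on $(0,\eta)$ is a nonnegative combination of finitely many products $s^i(\eta-s)^j$.
\end{fact}

\subsection*{EC.2. Main Proofs}
\subsubsection*{EC.2.1. Proofs of Section~\ref{s2}}

\begin{proof}[Proof of Theorem~\ref{A}]
Put $h(x)=0$ for $x<0$, and let $P_k=p([k])$, with $P_0=0$.

\emph{Step 1: an exact relaxation.} We claim that $R_\V(r,\lambda)$ is the maximum of $r^\top q+\lambda\delta$ over $(p,\delta,c)\in\mathcal P$ and $q\in\Delta_N$ subject to
\begin{equation}\label{relax}
q(I)\ge h\big(P_k-c(k-|I|)\big)\qquad(0\le k\le N,\ I\subseteq[k]).
\end{equation}
Since $p(I)\ge P_k-c(k-|I|)$, these constraints follow from \eqref{env}. So the maximum is at least $R_\V(r,\lambda)$.

Conversely, take a feasible $(p,\delta,c,q)$. We construct new weights $p'$ by the polymatroid greedy rule of \citet{Ed}. Start from $p'=0$ and visit the indices in decreasing order of $r_i$. Raise each $p'_i$ as far as the constraints
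\[
p'_i\le c,\qquad p'(\{k+1,\dots,N\})\le1-P_k\quad(0\le k\le N)
\]
permit. Let $J$ be the set visited up to some moment. Let $k$ be the smallest index whose tail constraint is tight at that moment; the constraint with $k=N$ is always tight. Every $i\in J\cap[k]$ has $p_i'=c$. Otherwise it was stopped by a tail constraint with index below $i$, and that constraint would still be tight. Therefore
\begin{equation}\label{greedy}
p'(J)=c\,|J\cap[k]|+1-P_k .
\end{equation}
For $J=[N]$ the right side is at least $1$, because $P_k\le ck$. Hence the final vector $p'$ lies in $\Delta_N$.

Apply \eqref{relax} to $I=[k]\setminus J$ and use \eqref{greedy}. This gives
\[
q(J^c)\ge q(I)\ge h\big(P_k-c\,|J\cap[k]|\big)=h\big(p'(J^c)\big).
\]
The sets $J^c$ are the initial segments of an increasing ordering of $r$, so summation by parts yields $r^\top q\le\rho_{p'}(r)$. Every tail sum of $p'$ is at most that of $p$, and $e$ is nondecreasing. Hence $e^\top p'\le e^\top p$, and $\delta'=a_0+a_1c-e^\top p'\ge\delta$. Thus $(p',\delta',c)\in\mathcal P$ and $r^\top q+\lambda\delta\le\rho_{p'}(r)+\lambda\delta'$. This proves the claim.

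\emph{Step 2: shortest paths.} Introduce variables $Y_{kj}$ with $Y_{00}=0$ and
\[
Y_{kj}\le Y_{k-1,j}+q_k\quad(j<k),\qquad Y_{kj}\le Y_{k-1,j-1}\quad(j\ge1),\qquad Y_{kj}\ge h(P_k-jc).
\]
By induction on $k$, the largest solution of the first two families is
\[
Y_{kj}=\min\{q(I):I\subseteq[k],\ |I|=k-j\}.
\]
So the system is solvable exactly when \eqref{relax} holds.

\emph{Step 3: duality.} For fixed $(p,\delta,c)\in\mathcal P$, maximizing $r^\top q$ over $(q,Y)$ is a feasible and bounded linear program. Assign multipliers $u,w,\mu\ge0$ to the three families above, and $\theta$ to $q([N])=1$. The dual minimizes $\theta-\sum_{k,j}\mu_{kj}h(P_k-jc)$ under the constraints on $(\theta,u,w,\mu)$ stated in the theorem.

For $x\le1$ and $\mu\ge0$, biconjugation and the monotonicity of $h$ give
\[
-\mu h(x)=\inf_{\phi\ge0}\{H(\phi,\mu)-\phi x\}.
\]
Hence
\[
R_\V(r,\lambda)=\max_{(p,\delta,c)\in\mathcal P}\ \inf\Big\{\theta+\sum_{k,j}H(\phi_{kj},\mu_{kj})-\sum_{k,j}\phi_{kj}(P_k-jc)+\lambda\delta\Big\}.
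\]
The expression in braces is affine on the compact convex set $\mathcal P$, and continuous and convex in the other variables. The minimax theorem exchanges the two operations, and the inner maximum becomes the stated term $\sigma_{\mathcal P}$.
\end{proof}

\subsubsection*{EC.2.2. Proofs of Section~\ref{s3}}

Call a continuous convex function $f$ on a compact interval \emph{succinct} if $\K_f^N$ has semidefinite formulations of size $N^{O(1)}$.

\begin{lemma}\label{calc}
Affine functions are succinct. Succinctness is preserved by
\begin{itemize}
\item[(a)] sums on a common interval;
\item[(b)] the reflection $f\mapsto f(-\,\cdot)$;
\item[(c)] the composition $g\circ f$ of nondecreasing functions, where $g$ is defined on the range of $f$;
\item[(d)] joining $f|_{[a,b]}$ and $f|_{[b,c]}$, provided $f$ is convex on $[a,c]$.
\end{itemize}
In each case the sizes add, up to $O(N)$.
\end{lemma}

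\begin{proof}
If $f$ is affine with slope $\beta$, the constraints on $q$ reduce to $q=\beta p$. For (b), taking complements of sets shows that the reflected envelope is $\{(p,-q):(p,q)\in\K_f^N\}$. For (a), (c) and (d), use respectively
\begin{gather*}
\{(p,q+q'):(p,q)\in\K_f^N,\ (p,q')\in\K_g^N\},\\
\{(p,q):(p,w)\in\K_f^N,\ (w,q)\in\K_g^N\text{ for some }w\},\qquad
\K^N_{f|[a,b]}+\K^N_{f|[b,c]}.
\end{gather*}
Each set is convex and contains the ordered points of the new function; for (d), split the intervals at $b$. Each set also satisfies the subset inequalities. This is immediate for (a) and (c). For (d) it follows from
\[
f(a+x+y)\le f(a+x)+f(b+y)-f(b)\qquad(0\le x\le b-a,\ 0\le y\le c-b).
\]
Fact~\ref{f1} completes the proof.
\end{proof}

For differentiable $f$ on $[a,b]$, put $B(s,t)=f(s)-f(t)-f'(t)(s-t)$ and
\[
S_{p,q}(x,t)=f(a)+q^\top x-f(t)-f'(t)(a+p^\top x-t),\qquad (x,t)\in\{0,1\}^N\times[a,b].
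\]

\begin{lemma}\label{sos}
Let $W_1,\dots,W_m$ be finite-dimensional spaces of functions of $(x,t)$. Suppose that, for every ordered point, $S_{p,q}$ is a sum of squares of elements of $W_1\cup\dots\cup W_m$. Then $\K_f^N$ has a semidefinite formulation of size $O(N+\sum_j(\dim W_j)^2)$.
\end{lemma}

\begin{proof}
Consider the pairs $(p,q)$ with $p\ge0$ and the prescribed totals for which $S_{p,q}$ is such a sum of squares. This condition is an affine relation between $(p,q)$ and one PSD Gram matrix for each $W_j$. The resulting convex set contains the ordered points. It lies in $\K_f^N$, as one sees by taking $x=\one_J$ and $t=a+p(J)$. Apply Fact~\ref{f1}.
\end{proof}

The next lemma treats points of positive curvature. Its first two steps follow the method of \citet{Sch}.

\begin{lemma}\label{regular}
Let $f$ be analytic and algebraic near $s_0$, with $f''(s_0)>0$. On every compact interval in some neighborhood of $s_0$, the set $\K_f^N$ has a semidefinite formulation of size $O(N^2)$.
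\end{lemma}

\begin{proof}
Take $s_0=0$. Let $\mathcal T$ be the algebra of finite sums of products $a(s)b(t)$, with $a$ and $b$ analytic near $0$.

\emph{Step 1: a nonsingular equation.} Choose $P\ne0$ of least degree in $y$ with $P(s,f(s))\equiv0$. Then $P_y(s,f(s))$ vanishes at $0$ to some finite order $n\ge0$. Write $f=T+s^ng$, where $T$ is the Taylor polynomial of degree $n$, so that $g(0)=0$. For some polynomial $Q$,
\[
P(s,T+s^ny)=P(s,T)+P_y(s,T)s^ny+s^{2n}y^2Q(s,y).
\]
The factor $P_y(s,T)$ vanishes to order exactly $n$. Substituting $y=g(s)$ shows that $s^{2n}$ divides $P(s,T)$. Thus $F(s,y)=s^{-2n}P(s,T+s^ny)$ is a polynomial with $F_y(0,0)\neq0$. With $G(s)=(s,g(s))$ and $\Pi(s,y)=T(s)+s^ny$, we have $F\circ G=0$ and $\Pi\circ G=f$.

\emph{Step 2: a positive decomposition.} Let $z=G(s)-G(t)$. Expanding the two polynomials gives
\[
0=\nabla F(G(t))^\top z+z^\top Q_Fz,\qquad f(s)-f(t)=\nabla\Pi(G(t))^\top z+z^\top Q_\Pi z,
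\]
where $Q_F$ and $Q_\Pi$ are symmetric matrices over $\mathcal T$. The vector $\nabla\Pi(G(t))-(f'(t),0)$ is orthogonal to $G'(t)$. It therefore equals $\mu(t)\nabla F(G(t))$, where $\mu=(\Pi_y/F_y)\circ G$ is analytic. The vector $\nu=\nabla F(G(t))+Q_Fz$ satisfies $\nu^\top z=0$. Hence, for every constant $\Lambda$,
\[
B(s,t)=z^\top C(s,t)z,\qquad C=Q_\Pi-\mu Q_F+\Lambda\nu\nu^\top .
\]
At the origin, $G'(0)^\top C(0,0)G'(0)=f''(0)/2>0$, and $\nu(0,0)$ is a nonzero vector orthogonal to $G'(0)$. So $C(0,0)$ is positive definite for large $\Lambda$.

Write $C(0,0)=\sum_{k=1}^3v_kv_k^\top$ with pairwise nonparallel vectors $v_k$ such that $v_k^\top G'(0)>0$. To obtain them, apply $C(0,0)^{1/2}$ to three vectors of length $\sqrt{2/3}$ at angles of $120^\circ$ in generic orientation, and adjust signs. The matrices $v_kv_k^\top$ form a basis of the symmetric $2\times2$ matrices. Therefore
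\[
B(s,t)=\sum_{k=1}^3c_k(s,t)\big(\varphi_k(s)-\varphi_k(t)\big)^2,
\]
where $c_k\in\mathcal T$, $c_k(0,0)=1$, and $\varphi_k=v_k^\top G$ has $\varphi_k(0)=0<\varphi_k'(0)$.

Each $c_k$ can be written as $1+a_0(s)+b_0(t)+\sum_{j=1}^da_j(s)b_j(t)$, with $d\ge1$ and all $a_j,b_j$ vanishing at $0$. With $\epsilon=(3d)^{-1/2}$, this equals
\[
(\tfrac13+a_0)+(\tfrac13+b_0)+\tfrac12\sum_{j=1}^d\big[(\epsilon+a_j)(\epsilon+b_j)+(\epsilon-a_j)(\epsilon-b_j)\big].
\]
So $B$ is a finite sum of terms $a(s)b(t)(\varphi(s)-\varphi(t))^2$ with $a(0),b(0),\varphi'(0)>0$ and $\varphi(0)=0$.

\emph{Step 3: monotone square roots.} Each such term equals $\psi(s,t)^2$, where
\begin{gather*}
\psi(s,t)=u_+(t)g_+(s)+u_-(t)g_-(s),\\
g_\pm=\sqrt a\,(\varphi\mp\eta),\qquad u_\pm=\tfrac12\sqrt b\,(1\pm\varphi/\eta).
\end{gather*}
Choose $\eta>0$ so small that $g'_\pm(0)>0$. On a neighborhood of $0$, all the functions $g_\pm$ are then increasing and all the $u_\pm$ are nonnegative.

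\emph{Step 4: from the plane to all subsets.} Fix a compact interval in this neighborhood, with left endpoint $s_-$, and an ordered point for it. For a function $\psi$ of $s$, put
\[
\Delta_i\psi=\psi(b_i)-\psi(a_i),\qquad L_x[\psi]=\psi(s_-)+\sum_ix_i\Delta_i\psi .
\]
Then $S_{p,q}(x,t)=L_x[B(\cdot,t)]$. We have
\[
\Delta_i(\psi^2)=\Delta_i\psi\Big(2\psi(s_-)+2\sum_{l\prec i}\Delta_l\psi+\Delta_i\psi\Big).
\]
Together with $x_i^2=x_i$, this gives
\begin{equation}\label{key}
L_x[\psi^2]=L_x[\psi]^2+2\sum_{l\prec i}x_i(1-x_l)\,\Delta_i\psi\,\Delta_l\psi .
\end{equation}

Apply \eqref{key} to each function $\psi(\cdot,t)$ from Step 3. The function $L_x[\psi]$ lies in the span of $u_\pm(t)$ and $u_\pm(t)x_i$, which has dimension at most $2N+2$. Since $\Delta_ig_\pm\ge0$, the sum in \eqref{key} is a nonnegative combination of the functions
\[
x_i(1-x_l)u_+^2,\qquad x_i(1-x_l)u_+u_-,\qquad x_i(1-x_l)u_-^2\qquad(i\ne l).
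\]
Each is nonnegative, and its square root spans a space of dimension at most one. None of these spaces depends on the ordered point. Lemma~\ref{sos} gives size $O(N^2)$.
\end{proof}

\begin{lemma}\label{poly}
A polynomial $f$ with $f''>0$ on $(0,\eta)$ is succinct on $[0,\eta]$.
\end{lemma}

\begin{proof}
By Fact~\ref{f4}, $f''$ is a nonnegative combination of products $s^i(\eta-s)^j$ with $i+j\le D$, for some $D$. For an ordered point, put $\xi=p^\top x$ and $\xi_i=\sum_{l\prec i}p_lx_l$. Then
\[
S_{p,q}=B(\xi,t)+\big[f(0)+q^\top x-f(\xi)\big],\qquad f(\xi)-f(0)=\sum_ix_i\big[f(\xi_i+p_i)-f(\xi_i)\big].
\]
Taylor's formula gives
\begin{align*}
S_{p,q}(x,t)={}&(\xi-t)^2\int_0^1(1-\theta)f''\big(t+\theta(\xi-t)\big)\,d\theta\\
&+\sum_ix_i(a_i-\xi_i)\int_0^{p_i}\!\!\int_0^1f''\big(\xi_i+\theta(a_i-\xi_i)+u\big)\,d\theta\,du ,
\end{align*}
where $a_i-\xi_i=\sum_{l\prec i}p_l(1-x_l)$.

Each argument $y$ of $f''$ is affine in $(x,t)$ and takes values in $[0,\eta]$ on the box $[0,1]^N\times[0,\eta]$. So $y$ and $\eta-y$ are nonnegative combinations of $x_i$, $1-x_i$, $t$ and $\eta-t$. It follows that $S_{p,q}$ is a nonnegative combination of functions $\pi$ and $\pi\,(\xi-t)^2$, where $\pi$ is a product of at most $D+2$ of these factors. There are $O(N^{D+2})$ such products. Apply Lemma~\ref{sos} with the spaces $\sqrt\pi\,\operatorname{span}\{1,t,x_1,\dots,x_N\}$.
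\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
By Lemma~\ref{calc}, it suffices to treat one non-affine piece. On that piece $h''$ has finitely many zeros.

Consider one side of such a zero. After translating, reflecting if necessary, and subtracting the tangent, we obtain an algebraic analytic function $f(s)=cs^k+O(s^{k+1})$ on $[0,\eta]$, with $c>0$ and $k\ge3$. Let $n=k+1$, let $T$ be the Taylor polynomial of $f$ of degree $n+1$, and put
\[
f_1=T-s^n-ns^{n+1}.
\]
For small $\eta$ we have $f_1''>0$ on $(0,\eta)$, so $f_1$ is succinct by Lemma~\ref{poly}. Moreover,
\[
f-f_1=s^n\big(1+ns+O(s^2)\big)=g(s)^n,\qquad g(s)=s+s^2+O(s^3),
\]
with $g$ analytic and algebraic. For small $\eta$, the function $g$ is increasing, and it is succinct by Lemma~\ref{regular}. The power $y^n$ is succinct by Lemma~\ref{poly}. Lemma~\ref{calc} now shows that $f=f_1+g^n$ is succinct for all small $\eta$.

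Remove such one-sided intervals at all zeros of $h''$. The closure of the remainder consists of finitely many compact intervals on which $h''>0$. By compactness they can be subdivided so that Lemma~\ref{regular} applies to each part. Lemma~\ref{calc}(d) joins all the parts and proves (i). If $h''$ has no zeros, only Lemma~\ref{regular} is needed and $\gamma=2$.

For (ii), $R_\V$ is the support function of
\[
\{(q,\delta):(p,\delta)\in\V\text{ and }(p,q)\in\K_h^N\text{ for some }p\}.
\]
By (i), this set has a semidefinite formulation of size $O(N^\gamma+M)$. A point $(r,\lambda,z)$ lies in the epigraph of $R_\V$ exactly when $z-r^\top q-\lambda\delta$ is nonnegative on this set. Fact~\ref{f2} expresses that condition as a semidefinite formulation of the stated size.
\end{proof}

\begin{proof}[Proof of Example~\ref{gini}]
Let $X$ be as in \eqref{ginilift}, and put $M=(X+X^\top)/2$, $p=M\one$ and $q=X\one$. Nonnegativity and the Cauchy--Schwarz inequality for $M$ give
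\[
q(J)\ge\one_J^\top M\one_J\ge(\one_J^\top M\one)^2=p(J)^2 .
\]
An ordered point is obtained from $X_{ii}=p_i^2$, $X_{il}=2p_ip_l$ for $l\prec i$, and $X_{il}=0$ otherwise. In that case $M=pp^\top$. Fact~\ref{f1} proves \eqref{ginilift}.

Dualizing the equality between the copies of $p$ in $\V$ and in $\K_h^N$ gives, by the minimax theorem,
\[
R_\V(r,\lambda)=\inf_v\Big\{\sigma_\V(v,\lambda)+\max_{(p,q)\in\K_h^N}(r^\top q-v^\top p)\Big\}.
\]
Formulation \eqref{ginilift} is strictly feasible. The inner maximum is therefore the least $\theta$ such that $r_i-\frac12(v_i+v_j)+Z_{ij}\le\theta$ for all $i,j$ and some $Z\succeq0$. Replacing $v$ by $v+\theta\one$ gives \eqref{ginidual}.
\end{proof}

\subsubsection*{EC.2.3. Proofs of Section~\ref{s4}}

We test a formulation on weights of $n$ different magnitudes. Each of the $2^n$ subsets must obtain curvature from some cone, and a cone of order $k$ can supply at most $2^{k-2}$ subsets.

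Fix an open interval $\I_0\subset(0,1)$, inside the interval of Theorem~\ref{C}, on which $h''>0$ and hence $h'>0$. Fix $c\in\I_0$ and an open interval $\I$ with closure in $\I_0\cap(0,c)$. For $A,J\subseteq[n]$ and small $\epsilon>0$, put
\[
\tau=\tau(A,J,\epsilon)=\sum_{i\in J\setminus A}\epsilon^i-\sum_{i\in A\setminus J}\epsilon^i .
\]
If $A\neq J$ and $l=\min(A\triangle J)$, then $|\tau|=\epsilon^l(1+O(\epsilon))$. In all estimates, $n$ and the formulation are fixed while $\epsilon\downarrow0$.

\paragraph{Test points for the envelope.}
Let $N=n+2$, and label the samples $0,1,\dots,n,*$. Given $A\subseteq[n]$ and $s\in\I$, set $p_i=\epsilon^i$ for $i\in[n]$ and $p_0=s-p(A)$. The sample $*$ receives the remaining mass. Order the samples as follows: first $0$, then $A$ by decreasing weight, then $[n]\setminus A$ by increasing weight, and finally $*$. The smallest intervals are thus closest to $s$. Let $(p,q)$ be the resulting ordered point.

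For $J_0=J\cup\{0\}$ we have $p(J_0)=s+\tau$. We claim that
\begin{equation}\label{est}
q(J_0)=h(s+\tau)+O(\epsilon\tau^2).
\end{equation}
This is exact if $J=A$. Otherwise let $l=\min(A\triangle J)$, and let $U$ be the union of the intervals labeled by $J_0$. The sets $U$ and $[0,s+\tau]$ have equal measure. Their symmetric difference has measure $O(\epsilon^{l+1})$ and lies within $O(\epsilon^l)$ of $s$. Hence
\[
q(J_0)-h(s+\tau)=\int(\one_U-\one_{[0,s+\tau]})\,(h'-h'(s))=O(\epsilon^{2l+1}),
\]
which proves \eqref{est}.

For $t\in\I$, the affine function $q(J_0)-h(t)-h'(t)(p(J_0)-t)$ is nonnegative on $\K_h^N$. Its value at the test point is
\begin{equation}\label{slack}
S(A,s,\epsilon;J,t)=B(s+\tau,t)+O(\epsilon\tau^2),\qquad B(s,t)=\ip{\Gamma(s)-\Gamma(t)}{\nu(t)},
\end{equation}
where $\Gamma(s)=(s,h(s))$ and $\nu(t)=(-h'(t),1)$.

\paragraph{Test points for the worst-case risk.}
Let $N=2n+3$, and add twins $0',1',\dots,n'$ to the samples above. For a small constant $\theta>0$, define
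\[
\V_N=\{(p,0):\ p\in\Delta_N,\ \ p_{0'}=1-c+\theta p_0,\ \ p_{i'}=\theta p_i\ (i\in[n])\}.
\]
We take $\theta$ so small that $(1+\theta)\sup\I<c$ and $c-\theta\overline\I\subset\I_0$. Put $\omega(t)=h'(t)/(\theta h'(c-\theta t))>0$. Let $r_{J,t}$ equal $-1$ on $J_0$, $\omega(t)$ on the set $J_0'$ of twins of $J_0$, and $0$ elsewhere.

If $(p,0)\in\V_N$ and $u=p(J_0)$, then
\[
\rho_p(r_{J,t})=\omega(t)-h(u)-\omega(t)h(c-\theta u).
\]
This is concave in $u$ and stationary at $u=t$. Let $z(t)$ be its value there. Then $(r_{J,t},z(t))$ lies in the epigraph of $R_{\V_N}(\cdot,0)$.

Given $(A,s,\epsilon)$, choose $p_0,\dots,p_n$ as before and complete them to a point of $\V_N$. Keep the previous order, and place the twins after $*$ in reverse order. For the resulting $q$, the affine function $z-q^\top r$ is nonnegative on the epigraph. Estimate \eqref{est} and its mirror image,
\[
q(J_0')=1-h\big(c-\theta(s+\tau)\big)+O(\epsilon\tau^2),
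\]
show that its value at $(r_{J,t},z(t))$ is again \eqref{slack}. This time
\[
\Gamma(s)=\big(h(s),\,h(c-\theta s)\big),\qquad\nu(t)=(1,\omega(t)).
\]

In both constructions, $\Gamma_1$ is strictly increasing, $\nu_2>0$, and $B(s,t)/(s-t)^2$ has a positive finite limit as $(s,t)$ approaches a point of the diagonal.

\begin{lemma}\label{trans}
If $h$ is not algebraic on $\I_0$, then $\theta$ can be chosen so that, in both constructions, no subarc of $\Gamma(\I)$ lies on an algebraic curve.
\end{lemma}

\begin{proof}
By analyticity, a polynomial relation on a subarc holds on the whole arc. This settles the first construction. For the second, put $y_\theta(s)=(h(c-\theta s)-h(c))/\theta$. This function is analytic in $\theta$ near $0$, and $y_0(s)=-h'(c)s$.

For each $D$, consider the Gram determinant in $L^2(\I)$ of the functions $h^iy_\theta^{\,j}$, $0\le i,j\le D$. It is analytic in $\theta$ on an interval around $0$ that does not depend on $D$. It is nonzero at $\theta=0$, since $h$ is not algebraic. So it has at most countably many zeros. Choose a small $\theta>0$ outside all these zero sets.
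\end{proof}

\paragraph{Dividing the curvature among the cones.}
Take a formulation of either set. Facts~\ref{f2} and~\ref{f3} give definable maps $a_j$ and $b_j$ with
\begin{equation}\label{factor}
S(A,s,\epsilon;J,t)=\sum_j\ip{a_j(A,s,\epsilon)}{b_j(J,t)} .
\end{equation}
Here $a_j\in D_j$ and $b_j\in D_j^*$, where $D_j=C_j$ for the envelope and $D_j=C_j^*$ for the epigraph. The sum includes scalar terms for the linear inequalities and for the constant $\beta$. Every term is nonnegative and at most $S$.

We normalize the factors without changing these inner products. For a PSD cone, compress $a_j$ to the sum of the ranges of all the matrices $b_j(J,t)$. For any other cone, project $a_j$ onto the span of all the vectors $b_j(J,t)$. Finitely many of the $b_j(J,t)$ generate that subspace, and $S$ is bounded. So $a_j$ becomes bounded, and it remains PSD in the first case.

By Fact~\ref{f3}, the limits $a_j(A,s)=\lim_{\epsilon\downarrow0}a_j(A,s,\epsilon)$ exist. After shrinking $\I$, all the maps $a_j(A,\cdot)$ and $b_j(J,\cdot)$ are $C^3$. Passing to the limit in \eqref{factor} gives
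\begin{equation}\label{limit}
\sum_j\ip{a_j(A,s)}{b_j(J,t)}=B(s,t)\qquad\text{for all }A,J .
\end{equation}
Each term is nonnegative and vanishes for $s=t$. With primes denoting derivatives, and with $a=a_j(A,s)$ and $b=b_j(J,s)$, it follows that
\begin{equation}\label{orth}
\ip ab=\ip{a'}b=\ip a{b'}=0,\qquad \ip a{b''}=-\ip{a'}{b'}=:2\kappa_j(A,J;s).
\end{equation}
Thus $\kappa_j(A,J;s)$ is the limit of $\ip{a_j(A,s)}{b_j(J,t)}/(t-s)^2$ as $t\to s$. In particular, $\kappa_j\ge0$ and $\sum_j\kappa_j(A,J;s)>0$. We say that cone $j$ \emph{serves} $J$ at $s$ if $\kappa_j(J,J;s)>0$. Every $J$ is served by some cone.

If cone $j$ serves $J$, then $a_j(J,s)$ and $b_j(J,s)$ are both nonzero. For $a_j$ this is clear from \eqref{orth}. If $b_j(J,s)=0$, then for each $u\in\I$ the nonnegative function $t\mapsto\ip{a_j(J,u)}{b_j(J,t)}$ is minimized at $s$. Hence $\ip{a_j(J,u)}{b_j'(J,s)}=0$ for all $u$, and differentiating in $u$ gives $\kappa_j(J,J;s)=0$. Since two nonzero scalars cannot be orthogonal, scalar terms serve no set.

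\begin{lemma}\label{sep}
For $A\ne J$ and $s\in\I$,
\[
\ip{a_j(A,s,\epsilon)}{b_j(J,s)}=\big(\kappa_j(A,J;s)+o(1)\big)\tau^2 .
\]
\end{lemma}

\begin{proof}
The function $\chi(t)=\ip{a_j(A,s,\epsilon)}{b_j(J,t)}$ is nonnegative. Its first three derivatives are bounded near $s$, uniformly in $\epsilon$. By \eqref{slack}, $\chi(s+\tau)=O(\epsilon\tau^2)$. Taylor expansion of the inequalities $\chi(s+\tau\pm\sqrt\epsilon\,\tau)\ge0$ then gives $\chi'(s+\tau)=O(\sqrt\epsilon\,|\tau|)$. Expanding about $s+\tau$ once more,
\[
\chi(s)=\tfrac12\chi''(s+\tau)\tau^2+o(\tau^2).
\]
Finally, $\chi''(s+\tau)\to2\kappa_j(A,J;s)$.
\end{proof}

\begin{lemma}\label{count}
At any $s\in\I$, a cone of order $k$ serves at most $2^{k-2}$ sets.
\end{lemma}

\begin{proof}
Fix the cone and $s$, and drop the index $j$. Let $\mathcal F$ be a nonempty family of served sets. Let $U(\mathcal F)$ and $W(\mathcal F)$ be the spans of the vectors $a(J,s)$ and $b(J,s)$, respectively, over $J\in\mathcal F$. For a PSD cone, use the sums of the ranges of these matrices instead. Put $d(\mathcal F)=\dim U(\mathcal F)+\dim W(\mathcal F)$.

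We first show that $2\le d(\mathcal F)\le k$. Both subspaces are nonzero. They are orthogonal by \eqref{orth}, which gives the upper bound for a PSD cone. For any other cone, take $J\in\mathcal F$. The vector $b'(J,s)$ is orthogonal to $U(\mathcal F)$. It does not lie in $W(\mathcal F)$, because $a'(J,s)$ is orthogonal to $W(\mathcal F)$ but not to $b'(J,s)$. The ambient dimension is at most $k+1$, so again $d(\mathcal F)\le k$.

We now prove $|\mathcal F|\le2^{d(\mathcal F)-2}$ by induction on $|\mathcal F|$. The case $|\mathcal F|=1$ follows from the above. Otherwise, let $l$ be the smallest index on which the members of $\mathcal F$ do not all agree. Split $\mathcal F$ according to membership of $l$ into nonempty families $\mathcal F_0$ and $\mathcal F_1$. It suffices to show that $d(\mathcal F_0)<d(\mathcal F)$, since the same argument applies to $\mathcal F_1$.

Suppose instead that $U(\mathcal F_0)=U(\mathcal F)$ and $W(\mathcal F_0)=W(\mathcal F)$. Fix $J\in\mathcal F_1$. Any two sets $A,A'\in\mathcal F_0$ agree on $[l]$, so \eqref{slack} gives
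\[
0\le\ip{a(A,s,\epsilon)}{b(A',s)}\le S(A,s,\epsilon;A',s)=O(\epsilon^{2l+2}).
\]
The vector $b(J,s)$ is a fixed linear combination of the $b(A',s)$, $A'\in\mathcal F_0$. In the PSD case it is instead bounded, in the semidefinite order, by a fixed multiple of their sum. In either case,
\[
\ip{a(A,s,\epsilon)}{b(J,s)}=O(\epsilon^{2l+2}).
\]
But $|\tau(A,J,\epsilon)|\sim\epsilon^l$. Lemma~\ref{sep} therefore gives $\kappa(A,J;s)=0$ for all $A\in\mathcal F_0$. That is, $\ip{a(A,s)}{b(J,t)}=o((t-s)^2)$.

Likewise, $a(J,s)$ is a linear combination of the $a(A,s)$, $A\in\mathcal F_0$, or is bounded by a multiple of their sum. Hence $\ip{a(J,s)}{b(J,t)}=o((t-s)^2)$. This contradicts the fact that $J$ is served.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{C}]
(i) All $2^n$ subsets of $[n]$ are served, so Lemma~\ref{count} gives $\sum_j2^{k_j}\ge2^{n+2}$. Here $n=N-2$ for the envelope and $n=(N-3)/2$ for the epigraph.

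(ii) Choose $\theta$ as in Lemma~\ref{trans}. Shrink $\I$ so that each function $\kappa_j(J,J;\cdot)$ is either positive throughout or identically zero. By Lemma~\ref{count}, a three-dimensional cone serves at most one set. It therefore suffices to show that every $J$ is served by a cone that is not semialgebraic.

Suppose this fails for some $J$, and set $A=J$ in \eqref{limit}. Consider a cone that is not semialgebraic. By \eqref{orth} with $\kappa_j=0$, the spaces $\operatorname{span}(a_j,a_j')$ and $\operatorname{span}(b_j,b_j')$ are orthogonal. They lie in a space of dimension at most three, so at each $s$ one of them has dimension at most one. On a subinterval, one of $a_j$ and $b_j$ is therefore identically zero or has constant direction. There the term $\ip{a_j(J,s)}{b_j(J,t)}$ is a product $u(s)v(t)$. It is nonnegative, so we may take $u,v\ge0$.

Do this for each such cone, shrinking $\I$ each time. For each remaining cone, $a_j(J,s)$ lies in the closure of the image of $D_j$ under the normalizing map. That closure is a semialgebraic cone on which every $b_j(J,t)$ is nonnegative. We conclude that
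\[
B(s,t)=\ip{a(s)}{b(t)},\qquad a(s)\in D,\quad b(t)\in D^*\qquad(s,t\in\I),
\]
for a single semialgebraic convex cone $D$. Define
\[
E=\big\{y\in\R^2:\ \text{for some }a\in D,\ \ \ip{y-\Gamma(t)}{\nu(t)}=\ip a{b(t)}\text{ for all }t\in\I\big\}.
\]
The equations define an affine subspace in $(y,a)$. So $E$ is semialgebraic by the Tarski--Seidenberg theorem.

The set $E$ contains $\Gamma(s)$ for every $s\in\I$. If $(\Gamma_1(s),y_2)\in E$, then taking $t=s$ and using $\nu_2>0$ gives $y_2\ge\Gamma_2(s)$. Thus $\Gamma(\I)$ is the set of lowest points of $E$ over the interval $\Gamma_1(\I)$. It is therefore a semialgebraic set with empty interior, and it lies on an algebraic curve. This contradicts Lemma~\ref{trans}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{D}]
Theorem~\ref{B}(ii) shows that (a) implies (b), and (b) implies (c) trivially. If (a) fails, Theorem~\ref{C}(ii) applies. The polytopes $\V_N$ have $O(N)$ constraints, and a formulation of the epigraph of $R_{\V_N}$ restricts to one of the epigraph of $R_{\V_N}(\cdot,0)$. So (c) fails.
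\end{proof}

\end{document}
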